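# The Minimax Error of Robust Multivariate Regression at an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression of $q$ responses on $p$ carriers, with normal errors and an arbitrary fixed design, when an adversary may alter $m$ of the $n$ observations. Accuracy is measured at confidence $1-e^{-t}$. For $pq\log n\ll t\ll n$ we determine the minimax error of every linear function of the coefficients under $m$ vertical outliers, up to a factor $1+o(1)$ that is uniform in the design and in $m$. We then construct one affine equivariant estimator which knows neither $m$ nor the error covariance. In the same range of $t$, and for $m=o(n)$, its error is at most $2+o(1)$ times the minimax error, for every design and every seminorm. Altered carriers are allowed, and each counts as two vertical outliers. The factor 2 cannot be lowered. The estimator equals least squares on clean data with high probability, and keeps the highest breakdown point of multivariate least trimmed squares. A smoothed version needs only $t\gg pq+\log\log n$, if it is compared with the minimax error at slightly more outliers. We also find the minimax rates at infinite-variance power-law carriers.

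*Keywords:* Multivariate Regression, Leverage Points, Minimax Error, Breakdown Point, Least Trimmed Squares.

## 1 Introduction

Suppose that $q$ responses depend on $p$ carriers through
$$y_i=B^Tx_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent $N_q(0,\Sigma)$ and $\Sigma$ is positive definite. Of the design matrix $X=(x_1,\dots,x_n)^T$ we assume only that it is fixed and has rank $p$. Random carriers are covered by conditioning. Least squares (LS) may draw most of its precision from a few leverage points, and these are also the observations at which a gross error does most harm. A robust estimator has to decide how far to trust them.

Agulló, Croux and Van Aelst (2002) met this question when they introduced multivariate least trimmed squares (MLTS). Their consistency theorem needs almost nothing of the carriers, but their attempts to raise the efficiency turned out to depend strongly on them. One-step GM-estimators, which downweight leverage points, did well in simulations at normal carriers and badly at Cauchy carriers. The reweighted MLTS, which trusts a leverage point if it fits, did best overall. This leaves open what accuracy is attainable at a given design, and whether one estimator can attain it at all designs.

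Several partial answers are known. Huber (1965, 1968) used clipped likelihood ratios to obtain finite-sample minimax tests and location estimators, and Rieder (1989) extended this to regression with one coefficient. Donoho and Liu (1988) and Maronna and Yohai (1993) found estimators within a factor 2 of the minimax asymptotic bias, a criterion which ignores sampling error. Gao (2020) obtained the minimax rate in multivariate regression at normal carriers. Diakonikolas et al. (2026) showed that large carriers can be exploited when only the responses are contaminated. The $\rho$-estimators of Baraud, Birgé and Sart (2017) need no conditions on the design, but their bounds are in Hellinger distance and depend on the square root of the fraction of outliers. Stefanski (1991) and Morgenthaler (1991) pointed out that high-breakdown estimators can be arbitrarily inefficient at designs with leverage points.

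We answer both questions with sharp constants at high confidence levels. Section 2 gives an explicit formula for the minimax error. Section 3 constructs an estimator that is within a factor $2+o(1)$ of it for all designs, losses and small fractions of outliers, and shows that 2 is optimal. Section 4 treats the breakdown point and Section 5 lower confidence levels. Section 6 returns to heavy-tailed carriers and to the MLTS, and Section 7 lists the limitations. The proofs are collected in the Appendix.

Throughout, $n\ge16$, $t\ge1$ and $d=pq$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\preceq$ for the Loewner order. The letter $C$ denotes absolute constants, and $C_\eta$ constants that depend only on $\eta$.

## 2 The minimax error

Fix a seminorm $\|\cdot\|$ on $\mathbb R^{p\times q}$. For a Borel estimator $\tilde B$, let $r_{\tilde B}(m,t)$ be the infimum of all $r$ such that
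$$\sup_B P_B\Big(\sup_{Z'}\|\tilde B(Z')-B\|>r\Big)\le e^{-t}.$$
Here $Z'$ runs over the datasets obtained from the sample by altering at most $m$ of the $y_i$. The *minimax error* is
$$R(m,t)=\inf_{\tilde B}r_{\tilde B}(m,t).$$
The competitors need not be equivariant. They may use $X,\Sigma,m,t$ and the seminorm.

Let $\psi_c(z)=\max(-c,\min(z,c))$ be Huber's function. For $u\sim N(0,1)$ and $c,\delta\ge0$ put
$$\varphi_c(\delta)=-\log E\exp\psi_c\big(\delta u/2-\delta^2/4\big),\qquad \tau(\delta)=P(|u|\le\delta/2).$$
With $\delta_i(\Delta)=|\Sigma^{-1/2}\Delta^Tx_i|$, define
$$K(m,t)=\Big\{\Delta\in\mathbb R^{p\times q}:\ \sum_{i=1}^n\varphi_c(\delta_i(\Delta))\le t+2cm\ \text{ for all }c>0\Big\},\tag{2.1}$$
$$\omega(m,t)=\tfrac12\sup\{\|\Delta\|:\Delta\in K(m,t)\}\in[0,\infty].$$
For $m=0$ the set (2.1) is the LS ellipsoid $\sum\delta_i^2\le8t$. For $m>0$ it may be nonconvex or unbounded.

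**Lemma 1.** *The function $\varphi_c(\delta)$ is nondecreasing in both arguments, and*
$$C^{-1}\min(\delta^2,c\delta,c)\le\varphi_c(\delta)\le\min\big(\delta^2/8,\ c\,\tau(\delta)\big).\tag{2.2}$$
*For $0<\rho\le1$ we have $\varphi_{\rho^2c}(\rho\delta)\le\rho^2\varphi_c(\delta)$, and hence*
$$\rho K(m,t)\subset K(m,\rho^2t).\tag{2.3}$$

Let $C_0$ and $t_0$ be sufficiently large absolute constants, and put
$$s=t+C_0\,pq\log n .$$

**Theorem 1.** *Let $m\ge0$ be an integer.*

*(a) For every seminorm and $t\ge t_0$,*
$$R(m,t)\ge(1-Ct^{-1/3})\,\omega(m,t).$$

*(b) If the seminorm is the absolute value of a linear function and $s\le n$, then*
$$R(m,t)\le\omega(m,s)\le\sqrt{s/t}\;\omega(m,t).$$

For linear functions and $pq\log n\ll t\ll n$ we therefore have $R(m,t)=(1+o(1))\,\omega(m,t)$, uniformly in the design and in $m$.

## 3 The estimator and its accuracy

For a positive definite $\Gamma$ write $r_i(B)=y_i-B^Tx_i$ and $d_i^2(B,\Gamma)=r_i(B)^T\Gamma^{-1}r_i(B)$. We compare a fit $B$ with a rival $B+\Delta$ through
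$$W(B;\Delta,c)=\sum_{i=1}^n\left[\psi_c\Big(\frac{d_i^2(B,\Gamma)-d_i^2(B+\Delta,\Gamma)}4\Big)+\varphi_c\big(|\Gamma^{-1/2}\Delta^Tx_i|\big)\right].\tag{3.1}$$
This is Huber's clipped likelihood ratio, normalized so that $e^W$ has mean one at the true parameters. Altering one response changes $W$ by at most $2c$. We therefore define the *outlier count* of $B$ as
$$M(B)=\min\big\{k\in\{0,\tfrac12,1,\dots\}:\ W(B;\Delta,c)\le s+2ck\ \text{ for all }\Delta\text{ and all }c>0\big\}.$$
Building an estimator from pairwise tests follows Birgé (1983). Minimizing the amount of contamination needed to explain the data is the idea behind the functionals of Donoho and Liu (1988).

For a set $I$ of observations, let $E_I$ be the matrix of residual sums of squares and products of the LS fit to $I$. Note that $E_I\preceq E_H$ when $I\subset H$. The MLTS is the LS fit to a subset $\hat H$ of size $h$ that minimizes $\det E_H$. Unless stated otherwise, $h=[(n+p+q+1)/2]$.

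Fix $0<\eta\le1$ and put $\zeta=\eta/5$. Let $\gamma=\gamma(\eta)\le1/20$ be the constant of Lemma 3 in the Appendix. From now on we assume $t+pq\le\gamma n$.

**Definition 1.** *If $E_{\hat H}$ is singular, let $\hat B$ be the MLTS. Otherwise proceed as follows.*

1. *For $\#H=n-[\gamma n]$, let $\kappa(H)$ be the least $\kappa$ such that $E_H\preceq\kappa E_I$ for all $I\subset H$ with $\#I=n-2[\gamma n]$. Take an $H$ that minimizes $\kappa(H)$, and put $\Gamma=(1+\zeta)E_H/n$.*
2. *Let $\hat B$ minimize $M(B)$ over*
$$\mathcal S=\{B:\ d_i^2(B,E_{\hat H})\le n\text{ for at least }h\text{ indices }i\},$$
*choosing the LS estimator whenever it is a minimizer.*

The set $\mathcal S$ contains the MLTS, so a minimizer exists. The set of solutions is regression equivariant, and equivariant under nonsingular linear maps of the carriers and of the responses. Our bounds hold for every solution. Since $\mathcal S$ and the sublevel sets of $M$ are closed, a Borel choice is possible.

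Suppose a contamination alters only the response in $m_1$ observations, and the carriers (possibly with the response) in $m_2$ others. We call $m=m_1+2m_2$ its *weight*.

**Theorem 2.** *Let $s\le\gamma n$. For every $X$, $B$ and $\Sigma$, the following hold together with probability at least $1-e^{-t}$.*

*(a) At the uncontaminated sample, $\hat B$ is the LS estimator.*

*(b) For every $m\le\gamma n$ and every contamination of weight at most $m$,*
$$\hat B-B\in(1+\eta)K(m,s).$$

Here $K$ refers to the uncontaminated design. Combining (b) with (2.3) and Theorem 1(a) gives our main conclusion.

**Corollary 1.** *If also $t\ge t_0$, then on the same event, for every seminorm and every contamination as in (b),*
$$\|\hat B-B\|\le2(1+\eta)(1+Ct^{-1/3})\sqrt{1+\frac{C_0\,pq\log n}{t}}\ R(m,t).$$
*If $pq\log n=o(t)$, $t=o(n)$, $m=o(n)$ and $\eta\to0$ slowly enough, the bound is $(2+o(1))R(m,t)$.*

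One leverage point and one outlier already force the factor 2.

**Theorem 3.** *Let $p=q=1$, $\Sigma=1$, $x_1=n$ and $x_2=\dots=x_n=1$. Suppose $\log n=o(t)$ and $t=o(n)$. Every sequence of estimators with $r_{\tilde B}(0,t)=O(R(0,t))$ satisfies*
$$\liminf_{n\to\infty}\frac{r_{\tilde B}(1,t)}{R(1,t)}\ge2 .$$

In this range of $t$, the worst-case price of full efficiency on clean data is thus exactly a doubling of the error under vertical outliers.

## 4 Breakdown point

The restriction to $\mathcal S$ protects $\hat B$ against more than $\gamma n$ outliers.

**Theorem 4.** *Suppose that any $p+q$ of the vectors $(x_i,y_i)$ are linearly independent. Under replacement of whole observations, the finite-sample breakdown point of $\hat B$ is at least $([(n-p-q)/2]+1)/n$.*

For $q>1$ this is the highest value attained by the MLTS (Agulló et al. 2002, Theorem 1).

## 5 Lower confidence levels

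The term $pq\log n$ can be reduced to $pq+\log\log n$ by smoothing the tests. Let $A$ be a large constant depending on $\eta$. Write $\delta_i=|\Gamma^{-1/2}\Delta^Tx_i|$ and $u_i=r_i(B)^T\Gamma^{-1}\Delta^Tx_i/\delta_i$, with $u_i=0$ if $\delta_i=0$. Put
$$a_i=\min\big(\delta_i,A\min(c,\sqrt c)\big),\qquad b_i=\min\big(\delta_i,A\max(1,\sqrt c)\big),$$
$$W^\circ(B;\Delta,c)=\sum_{i=1}^n\Big[\psi_c\big(a_iu_i/2-a_ib_i/4\big)+(1-\zeta)\varphi_c(\delta_i)\Big].$$
Let $c_j=(1+\zeta)^j/n$. Define $M^\circ(B)$ as the least $k\in\{0,\frac12,1,\dots\}$ such that
$$W^\circ(B;\Delta,c_j)\le(1+\zeta)t+C_\eta\,pq+3\log(j+2)+2c_jk\quad\text{for all }\Delta\text{ and }j\ge0.\tag{5.1}$$
Let $\hat B^\circ$ be given by Definition 1 with $M^\circ$ in place of $M$. Theorem 4 applies to it as well.

**Theorem 5.** *Let $t+pq\le\gamma n$. For every $X$, $B$ and $\Sigma$, with probability at least $1-e^{-t}$, every contamination of weight at most $m$, where $1\le m\le\gamma n$, gives*
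$$\hat B^\circ-B\in(1+\eta)\,K\big((1+\eta)m,\ t+C_\eta(pq+\log\log n)\big).$$
*For $t\ge t_0$ and every seminorm it follows that*
$$\|\hat B^\circ-B\|\le2(1+\eta)(1+Ct^{-1/3})\sqrt{1+\frac{C_\eta(pq+\log\log n)}t}\ R\big(\lceil(1+\eta)m\rceil,t\big).$$

## 6 Heavy-tailed carriers

In this section $p$ and $q$ are fixed, $\Sigma=I$, and the loss is the Frobenius norm. We say that a sequence of designs has *tail index* $\alpha\in(0,2)$ if there is a constant $\kappa\ge1$ such that
$$\#\{i:|x_i|\ge z\}\le\kappa nz^{-\alpha},\qquad\#\{i:|v^Tx_i|\ge z\}\ge\kappa^{-1}nz^{-\alpha}$$
for all unit vectors $v$ and all $1\le z\le(n/t)^{1/\alpha}$. When $t\to\infty$, multivariate Student carriers with $\alpha$ degrees of freedom satisfy this with probability tending to one. (Apply Chernoff's bound to dyadic $z$ and finitely many cones.) Cauchy carriers have $\alpha=1$.

**Proposition 1.** *Let the designs have tail index $\alpha$. Suppose $\log\log n=o(t)$ and $N:=\min(m/t,\,n/m)\to\infty$.*

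*(a) The minimax error satisfies*
$$R(m,t)\asymp\Big(\frac mn\Big)^{1/\alpha}\times\begin{cases}1,&\alpha<1,\\ 1/\log N,&\alpha=1,\\ N^{-(1-1/\alpha)},&1<\alpha<2.\end{cases}$$
*The estimator $\hat B^\circ$ attains this order even when $m$ whole observations are replaced.*

*(b) Let $n/2\le h\le n-m$. With probability at least $1-e^{-t}$, one can replace $m$ observations so that the MLTS and the reweighted MLTS both have error at least a positive constant times $(m/n)^{1/\alpha}$.*

The reweighted MLTS is the LS fit to the observations whose MLTS residual distance is below a fixed positive cutoff. At Cauchy carriers it thus misses the optimal rate by at least a logarithmic factor, and for $1<\alpha<2$ by at least a power of $N$. Estimators limited to the usual root-$n$ accuracy also fall short, since $R(m,t)\ll\sqrt{t/n}$ when $m\ll\sqrt{nt}$.

## 7 Conclusions

At high confidence levels the set (2.1) determines how accurately a regression can be estimated from contaminated data, whatever the design. One equivariant high-breakdown estimator is efficient on clean data and within the optimal factor 2 of that accuracy.

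Our results assume normal errors, and the estimator is tuned to the confidence level. With $\Sigma$ unknown, the sharp bound covers a small fraction of outliers. We do not know whether the weight 2 for altered carriers can be lowered, and we have no fast algorithm for minimizing $M$.

## 8 Appendix

By equivariance we take $\Sigma=I$ and, in the upper bounds, $B=0$. The error matrix $G$ then has independent standard normal rows $g_i$. We write KL for relative entropy and TV for total variation distance.

**Proof of Lemma 1.** Let $P_0=N(0,1)$ and $P_1=N(\delta,1)$ have densities $p_0,p_1$. Put $\ell(u)=\delta u/2-\delta^2/4=\frac12\log(p_1/p_0)$, $f=\psi_c(\ell)$ and $\varphi=\varphi_c(\delta)$. The reflection $u\mapsto\delta-u$ exchanges $P_0$ and $P_1$ and changes the sign of $\ell$. Hence
$$q_0=e^{\varphi+f}p_0=e^{\varphi}\sqrt{p_0p_1}\,e^{f-\ell},\qquad q_1=e^{\varphi-f}p_1=e^{\varphi}\sqrt{p_0p_1}\,e^{\ell-f}$$
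are densities of probability laws $Q_0,Q_1$. We have $q_0>q_1$ exactly where $\ell<-c$, and
$$\min(q_0,q_1)=e^\varphi\sqrt{p_0p_1}\,e^{-(|\ell|-c)_+}.\tag{8.1}$$
Under the measure (8.1), the law of $\ell$ is symmetric and log-concave. With $\pi=\mathrm{TV}(Q_0,Q_1)$ it follows that
$$\frac{\partial\varphi}{\partial c}=Q_0(\ell<-c)-Q_0(\ell>c)=\pi,\qquad \mathrm{KL}(Q_j\|P_j)=\varphi-c\pi .\tag{8.2}$$
In particular $\varphi$ is nondecreasing in $c$.

For any function $|f'|\le c'$ and any laws $Q_0',Q_1'$, Gibbs' variational inequality gives
$$-\log E_{P_0}e^{f'}-\log E_{P_1}e^{-f'}\le\mathrm{KL}(Q_0'\|P_0)+\mathrm{KL}(Q_1'\|P_1)+2c'\,\mathrm{TV}(Q_0',Q_1').\tag{8.3}$$
Taking $f'=f$, with $Q_j'=N(\delta/2,1)$ or $Q_j'=P_j$, proves the upper bound in (2.2).

The kernel $u\mapsto N(\rho u,1-\rho^2)$ maps $P_0,P_1$ to $N(0,1),N(\rho\delta,1)$. It does not increase TV. By the logarithmic Sobolev inequality (Gross 1975), it multiplies entropy relative to $P_j$ by at most $\rho^2$. Applying (8.3) at $\rho\delta$ to the images of $Q_0,Q_1$ yields
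$$\varphi_{c'}(\rho\delta)\le\rho^2(\varphi-c\pi)+c'\pi .$$
The choice $c'=c$ gives monotonicity in $\delta$. The choice $c'=\rho^2c$ gives the scaling inequality, and thereby (2.3).

Finally let $c\le1$, $\tau=\tau(\delta)$ and $a=\min(c,\tau)$. Use (8.3) with $f'=a\,\mathrm{sign}(u-\delta/2)$, $c'=c$ and $Q_j'=Q_j$. This gives
$$\varphi\ge-\log(\cosh a-\tau\sinh a)\ge\tau\tanh a-a^2/2\ge a\tau/4 .$$
Since $\frac13\min(\delta,1)\le\tau\le\min(\delta,1)$, the lower bound in (2.2) follows. For $c>1$ use $\varphi_c(\delta)\ge c\,\varphi_1(\delta/\sqrt c)$. □

We need one more fact about these functions. If $0<a\le b$ and $\Psi(u)=\exp\psi_c(au/2-ab/4)$, then for standard normal $u$,
$$E\Psi(\sigma u)\le E\Psi(u)\qquad(0\le\sigma\le1).\tag{8.4}$$
Indeed, $\Psi''$ is a nonnegative function plus two atoms, of mass $ae^{-c}/2$ at $b/2-2c/a$ and $-ae^c/2$ at $b/2+2c/a$. The $N(0,\sigma^2)$ densities at these points have ratio $\exp(2cb/(a\sigma^2))\ge e^{2c}$. By the heat equation, $E\Psi(\sigma u)$ is therefore nondecreasing for $\sigma\le1$.

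**Lemma 2.** *Let $s\le n$. With probability at least $1-e^{-t}/2$, the uncontaminated sample satisfies $W(0;\Delta,c)\le s$ and $W(\hat B_{LS};\Delta,c)\le s$ for all $\Delta$, all $c>0$ and all $\Gamma\succeq I$.*

**Proof.** Put $U=\Delta\Gamma^{-1/2}$ and $V=\Delta\Gamma^{-1}$, so that $|V^Tx_i|\le\delta_i:=|U^Tx_i|$. The $i$th term of $W(0;\Delta,c)$ is
$$\psi_c\big(g_i^TV^Tx_i/2-\delta_i^2/4\big)+\varphi_c(\delta_i).$$
By (2.2) it is at most $\max(0,\ \delta_i|g_i|/2-\delta_i^2/8)$.

Outside an event of probability $e^{-t}/8$, the operator norm of $G$ is at most $n$. The terms outside $J=\{i:\delta_i\le4n\}$ are then nonpositive, and we drop them. The sets $J$ are determined by the signs of $n$ quadratic polynomials in $d$ variables, so there are at most $n^{Cd}$ of them (Warren 1968).

For $i\in J$ and $c\ge n^3$ the clipping is inactive, and $0\le\delta_i^2/8-\varphi_c(\delta_i)\le e^{\delta_i^2/8-c}\le1/n$. At a cost of 1 we may thus assume $c\le n^3$.

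Given $J$, the vector $(U^Tx_i,V^Tx_i)_{i\in J}$ lies in a subspace of dimension at most $2d$ and has norm at most $Cn^{3/2}$. So the parameters split into $n^{Cd}$ cells, on each of which $J$ is constant and both this vector and $c$ vary by at most $n^{-3}$. On a cell, the sum of the $\psi_c$ terms over $J$ varies by at most 1.

In each cell fix a nonrandom representative at which $\sum_J\varphi_c(\delta_i)$ is within 1 of its supremum. Let $W^*(G)$ be the largest of the sums over $J$ at the representatives. Then $\sup W(0;\Delta,c)\le W^*(G)+3$. By (8.4) and Markov's inequality,
$$P\big(W^*(G)>s-4\big)\le n^{Cd}e^{4-s}.$$

Let $\Pi$ be the projection onto the columns of $X$. The LS residual matrix $G-\Pi G$ has operator norm at most that of $G$. Hence also $\sup W(\hat B_{LS};\Delta,c)\le W^*(G-\Pi G)+3$. The event $|\Pi G|\le n^{-2}$ is independent of $G-\Pi G$ and has probability at least $n^{-Cd}$. On it, $|W^*(G)-W^*(G-\Pi G)|\le1$. Therefore
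$$P\big(W^*(G-\Pi G)>s-3\big)\le n^{Cd}P\big(W^*(G)>s-4\big).$$
Taking $C_0$ large finishes the proof. □

**Proof of Theorem 1.** (a) We show that $R(m,t+Ct^{2/3})\ge\omega(m,t)$ for all large $t$. The assertion follows on applying this at $t-Ct^{2/3}$ and using (2.3).

Fix $\Delta\in K(m,t)$, an estimator, and $r<\|\Delta\|/2$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the responses under $B=0$ and $B=\Delta$. Let $F_j$ be the set of samples at which altering $m$ responses can produce an error larger than $r$ under the $j$th hypothesis. If $m=0$, then $\sum\delta_i^2\le8t$, so $\mathbb P_0(F_0)+\mathbb P_1(F_1)\ge2\Phi(-\sqrt{2t})$, which suffices.

Let $m\ge1$. Choose $c\ge0$ to maximize $\sum\varphi_c(\delta_i)-2cm$, and use the notation of Lemma 1 in each row. By (8.2),
$$\sum\pi_i\le2m\ \text{ with equality if }c>0,\qquad\sum(\varphi_i-c\pi_i)\le t .$$

We couple two samples $Y^0,Y^1$, independently over the rows. In row $i$, the components orthogonal to $\Delta^Tx_i$ are equal and standard normal. For the component along $\Delta^Tx_i$ there are two cases.

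- With probability $1-\pi_i$ the row is *common*. Both samples get the same value, drawn from the normalized measure (8.1).
- Otherwise the two values are drawn from the normalized measures $(q_0-q_1)_+$ and $(q_1-q_0)_+$.

Rows with $\delta_i=0$ are always common and have $\ell_i=0$. Let $\nu$ count the rows that are not common, and let $S$ be the sum of the $f_i$ over the common rows. The log-density of the law of $Y^j$ relative to $\mathbb P_j$, evaluated at $Y^j$, is
$$L_j=\sum\varphi_i-c\nu+(-1)^jS .$$
We claim that
$$P\big(\nu\le2m,\ \max(L_0,L_1)\le t+Ct^{2/3}\big)\ge1/(Ct^2).\tag{8.5}$$
When $\nu\le2m$, some dataset is within $m$ alterations of both samples, so $Y^0\in F_0$ or $Y^1\in F_1$. A change of measure then turns (8.5) into
$$\mathbb P_0(F_0)+\mathbb P_1(F_1)\ge e^{-t-Ct^{2/3}}/(Ct^2),$$
as required.

It remains to prove (8.5). Put $\chi(z)=\min(z^2,|z|)$, and let $\lambda_i$ be the contribution of row $i$ to $L_0$. Since $z-1+e^{-z}\ge\chi(z)/3$ and $Ee^{-\lambda_i}=1$,
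$$\sum E\chi(\lambda_i)\le3\sum E\lambda_i\le3t .\tag{8.6}$$
We use two facts about a sum of independent Bernoulli variables. It is at most the ceiling of its mean with probability at least $1/2$ (Jogdeo and Samuels 1968). If its mean is an integer, that integer is its mode (Darroch 1964).

*Case $c\le1$.* Here $|\lambda_i|\le2$. So $L_0$, and by symmetry $L_1$, has mean at most $t$ and variance at most $6t$. As $P(\nu\le2m)\ge1/2$, Chebyshev's inequality gives (8.5).

*Case $c>1$.* In a common row $\lambda_i=\varphi_i+f_i$ with $f_i$ symmetric, and otherwise $\lambda_i=\varphi_i-c$. Hence (8.6) implies
$$\sum E[\chi(f_i);\ i\text{ common}]\le6t,\qquad\sum\big[(1-\pi_i)\chi(\varphi_i)+\pi_i\chi(c-\varphi_i)\big]\le6t .\tag{8.7}$$
One of $\varphi_i$ and $c-\varphi_i$ is at least $1/2$, so the second bound gives $\operatorname{Var}\nu\le24t$. Since $2m$ is the mode, $P(\nu=2m)\ge1/(C\sqrt t)$. The first bound gives $E|S|\le Ct$, on separating the terms with $|f_i|\le1$ from the rest.

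Let $\tilde S$ be the sum of the $\ell_i$ over the common rows. Then $\tilde S-S$ is a sum of independent symmetric terms. By (8.7), their probabilities of being nonzero add up to at most $6t$. By (8.1), the modulus of a nonzero term is stochastically smaller than a standard exponential variable. Thus $Ee^{z(\tilde S-S)}\le e^{Cz^2t}$ for $|z|\le1/2$, and so
$$E|\tilde S|\le Ct,\qquad P\big(|\tilde S-S|>t^{2/3}\big)\le2\exp(-t^{1/3}/C).\tag{8.8}$$

Markov's inequality now gives $P(\nu=2m,\ |\tilde S|\le Ct^{3/2})\ge1/(C\sqrt t)$. Given the set of common rows, $\tilde S$ is symmetric and log-concave. Its conditional probability of $[-1,1]$ is therefore at least $1/z$ times that of $[-z,z]$, for every $z\ge1$. Hence
$$P(\nu=2m,\ |\tilde S|\le1)\ge1/(Ct^2).$$
When $\nu=2m$ we have $L_j\le t+|S|$. Together with (8.8), this proves (8.5) for large $t$.

(b) The $\psi_c$ terms in $W(B_1;B_2-B_1,c)$ and $W(B_2;B_1-B_2,c)$ cancel. So for any dataset and any $\Gamma$,
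$$M(B_1),M(B_2)\le k\ \Longrightarrow\ \sum_i\varphi_c\big(|\Gamma^{-1/2}(B_2-B_1)^Tx_i|\big)\le s+2ck\quad\text{for all }c.\tag{8.9}$$
Take $\Gamma=\Sigma$. On the event of Lemma 2, the set $\{M\le m\}$ contains the true $B$ after any $m$ responses are altered. By (8.9), the range of the linear function over this set has length at most $2\omega(m,s)$. Its midpoint has error at most $\omega(m,s)$. The last inequality of (b) is (2.3). □

**Lemma 3.** *There are an absolute $\theta>0$ and a constant $0<\gamma(\eta)\le\min(1/20,\theta/2)$ with the following property. If $t+pq\le\gamma n$, then with probability at least $1-e^{-t}/2$ the uncontaminated sample satisfies*

*(i) $G^TG\preceq(1+\zeta)nI$;*

*(ii) $E_J\preceq G^TG$ and $E_J\succeq nI/(1+\zeta)$ whenever $\#J\ge(1-2\gamma)n$;*

*(iii) $E_J\succeq\theta nI$ whenever $\#J\ge n/4$.*

**Proof.** Always $E_J\preceq G^TG$, and $E_J$ is Wishart with at least $\#J-p$ degrees of freedom. The singular values of a standard normal $k\times q$ matrix lie within $\sqrt q+z$ of $\sqrt k$, except with probability $2e^{-z^2/2}$ (Davidson and Szarek 2001, Theorem II.13). There are at most $(e/2\gamma)^{2\gamma n}$ sets in (ii). A union bound proves (i) and (ii) for small $\gamma$.

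If (i) holds and (iii) fails, then $v^TE_Jv<4\theta n$ for some $J$ and some $v$ in a fixed $\sqrt\theta/2$-net of the unit sphere. The net can be taken to have at most $(25/\theta)^{n/20}$ points. Each $v^TE_Jv$ is chi-squared with at least $n/5$ degrees of freedom. The probability is therefore at most $2^n(25/\theta)^{n/20}(20e\theta)^{n/10}$, which is below $e^{-2n}$ for small $\theta$. □

**Proof of Theorem 2.** Work on the events of Lemmas 2 and 3, and let at most $\gamma n$ rows be altered.

Some subset $H$ of size $n-[\gamma n]$ is unaltered, and it has $\kappa(H)\le(1+\zeta)^2$. The selected $H$ therefore obeys the same bound. It contains $n-2[\gamma n]$ unaltered rows, so
$$I\preceq\Gamma\preceq(1+\zeta)^4I.\tag{8.10}$$

The subset $\hat H$ contains at least $n/4$ unaltered rows, so $E_{\hat H}\succeq\theta nI$. Every unaltered row has $d_i^2(0,E_{\hat H})\le2/\theta\le n$, whence $0\in\mathcal S$. Without contamination the same argument gives $\hat B_{LS}\in\mathcal S$, and Lemma 2 gives $M(\hat B_{LS})=0$. This proves (a).

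Each term of (3.1) lies in $[-c,2c]$, and it changes by at most $2c$ if only the response is altered. Thus $M(\hat B)\le M(0)\le m_1+\frac32m_2$. Apply (8.9) to the contaminated data. Restoring the original carriers increases its left side by at most $cm_2$. So for the original design,
$$\sum_i\varphi_c\big(|\Gamma^{-1/2}\hat B^Tx_i|\big)\le s+2c(m_1+2m_2).$$
By (8.10) and monotonicity, $\hat B\in(1+\zeta)^2K(m,s)\subset(1+\eta)K(m,s)$. □

**Proof of Theorem 3.** Least squares shows that $R(0,t)\le\sqrt{2t}/n$. Hence $r_{\tilde B}(0,t)=o(\sqrt{t/n})$.

Take any $\Delta>r_{\tilde B}(0,t)+r_{\tilde B}(1,t)$. Under $B=\Delta$ the adversary may subtract $n\Delta$ from $y_1$. So $\tilde B$ yields a test between $N(0,I)$ and $N((0,\Delta,\dots,\Delta),I)$ with both error probabilities at most $e^{-t}$. This requires $\Phi(-\Delta\sqrt{n-1}/2)\le e^{-t}$. Therefore $r_{\tilde B}(1,t)\ge(2-o(1))\sqrt{2t/n}$.

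On the other hand, $\Delta\in K(1,s)$ implies $(n-1)\varphi_1(|\Delta|)\le s+2$. Since $\varphi_1(\delta)\sim\delta^2/8$ as $\delta\to0$, Theorem 1(b) gives $R(1,t)\le(1+o(1))\sqrt{2t/n}$. □

**Proof of Theorem 4.** Replace at most $[(n-p-q)/2]=n-h$ observations. We first bound $E_{\hat H}$, as in Agulló et al. (2002). Some $h$-subset is unaltered, so $\det E_{\hat H}$ is bounded. Every $h$-subset contains $p+q$ unaltered rows, so the smallest eigenvalue of $E_{\hat H}$ is bounded away from zero. Hence $E_{\hat H}$ is nonsingular and bounded.

Every $B\in\mathcal S$ then has bounded residuals at $p+q$ unaltered rows. Their carriers span $\mathbb R^p$, so $\mathcal S$ is bounded uniformly over the replacements. □

Theorem 5 rests on an entropy bound that is free of $n$ and of the design. Its proof combines random sampling in the manner of Clarkson and Shor (1989) with a leave-one-out bound on leverages, as in Cohen et al. (2015).

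**Lemma 4.** *Let $w,k>0$ and $a_i(U)=\min(|U^Tx_i|,w)$. Let $\Theta$ be a set of pairs $(U,V)$ of $p\times q$ matrices with $\sum a_i(U)^2\le k$. Let $z_i(U,V)\in\mathbb R^{q+1}$ satisfy $|z_i|\le a_i$ on $\Theta$. Suppose that for fixed $i,\xi,y$ the condition $\xi^Tz_i>y$ is a Boolean combination of at most $C$ polynomial inequalities of degree at most $C$ in $(U,V)$. Then for $0<\epsilon\le1$, every $\epsilon\sqrt k$-separated set of vectors $z=(z_1,\dots,z_n)$ has at most $(2/\epsilon)^{Cd}$ elements.*

**Proof.** By scaling we take $w=1$.

*Step 1: a fixed envelope.* Fix $e\in[0,1]^n$ and put $z_i^e=z_i1\{a_i\le e_i\}$. The functions $(i,\xi)\mapsto\psi_{e_i}(\xi^Tz_i^e)$ have envelope $e_i$ and VC index at most $Cd$ (Goldberg and Jerrum 1995). Give $i$ counting measure and $\xi$ the standard normal law. The $L_2$ distance of two such functions is at least $C^{-1}$ times the Euclidean distance of the vectors $z^e$. To see this, restrict in each row to the event that the projection of $\xi$ on the span of the two vectors has norm at most one. By van der Vaart and Wellner (1996, Theorem 2.6.7), a $y$-separated set of vectors $z^e$ thus has at most $(2+|e|/y)^{Cd}$ elements.

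*Step 2: a random matrix.* Let $(U_j,V_j)$, $j\le N$, give an $\epsilon\sqrt k$-separated set. Put $\pi=d/(d+k)$, and choose $\lambda>0$ with $\lambda|U_j|^2\le\pi k$ for all $j$. For a set $S$ of rows let $Q_S=\lambda I+\sum_{i\in S}x_ix_i^T$. We define laws for a pair $(S,U')$.

- Under $\mu$, each row enters $S$ independently with probability $\pi$. Given $S$, the columns of $U'$ are independent $N(0,(1-\pi)Q_S^{-1})$.
- Under $\mu_j$, the rows in $D_j=\{i:|U_j^Tx_i|\ge1\}$ are barred from $S$, and $U'$ has mean $U_j$. Everything else is as under $\mu$.

As $\#D_j\le k$,
$$\mathrm{KL}(\mu_j\|\mu)\le k\log\frac1{1-\pi}+\frac{2\pi k}{2(1-\pi)}\le2d .$$

Put $h_i(S)=q\,x_i^TQ_S^{-1}x_i$. Then $\sum_{i\in S}h_i(S)\le d$. For $i\notin S$, the Sherman–Morrison formula gives $\min(h_i(S),1)\le2h_i(S\cup\{i\})$. Under $\mu_j$,
$$E\sum_{i\notin S\cup D_j}h_i(S\cup\{i\})=\frac{1-\pi}\pi\,E\sum_{i\in S}h_i(S)\le k .$$
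Since $(1-\pi)d\le k$, we get $E\sum_{i\notin D_j}a_i(U'-U_j)^2\le3k$. Hence $E\sum_ia_i(U')^2\le8k$. By the symmetry of $U'-U_j$, we also have $\mu_j(a_i(U')\ge a_i(U_j))\ge1/2$ for every $i$.

*Step 3: counting.* Take $r=\lceil\log_2(64/\epsilon^2)\rceil$ independent copies of $(S,U')$, and let $e_i$ be the largest of the $r$ values $a_i(U')$. By Markov's inequality, the event
$$\mathcal A_j=\Big\{|e|^2\le32rk,\ \ \sum_ia_i(U_j)^21\{a_i(U_j)>e_i\}\le\epsilon^2k/16\Big\}$$
has probability at least $1/2$ under $\mu_j^{\otimes r}$. The entropy bound then gives $\mu^{\otimes r}(\mathcal A_j)\ge e^{-4rd}/4$.

On $\mathcal A_j$, the $j$th vector $z$ is within $\epsilon\sqrt k/4$ of $z^e$. By Step 1, no outcome lies in more than $(C\sqrt r/\epsilon)^{Cd}$ of the events $\mathcal A_j$. Hence $N\le4e^{4rd}(C\sqrt r/\epsilon)^{Cd}$, which is a bound of the stated form. □

**Proof of Theorem 5.** At $B=0$ write $f_i=\psi_c(v_i^Tg_i/2-a_ib_i/4)$, where $v_i=a_iV^Tx_i/\delta_i$ in the notation of Lemma 2. For $\Gamma\succeq I$ we have $|v_i|\le a_i\le b_i$.

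*Step 1: one row.* For $A$ large we claim
$$\log Ee^{f_i}\le-(1-\zeta/2)\varphi_c(\delta_i).\tag{8.11}$$
By (8.4) we may take $v_i^Tg_i=a_iu$ with $u$ standard normal. If $\delta_i\le A\min(c,\sqrt c)$, the left side equals $-\varphi_c(\delta_i)$. Otherwise there are three cases, in which $o(1)$ refers to $A\to\infty$.

- If $c\ge1$, the left side is $-\varphi_c(A\sqrt c)\le-c\,\varphi_1(A)=-c(1-o(1))$.
- If $A^{-1/2}\le c<1$, then $f_i=-c$ unless $u>\sqrt A/2-1$. The left side is again at most $-c(1-o(1))$.
- If $c<A^{-1/2}$, then $f_i=c\,E_\xi\,\mathrm{sign}(u+\xi-b_i/2)$, with $\xi$ uniform on $[-2/A,2/A]$. So $Ef_i\le-ce^{-2/A^2}\tau(b_i)\le-c\,\tau(\delta_i)(1-o(1))$. Hoeffding's lemma adds $c^2/2$, which is negligible because $\tau(\delta_i)\ge\sqrt A\,c/3$.

In each case (8.11) follows from $\varphi_c\le c\tau$.

*Step 2: uniformity.* Fix $c$ and $x\ge1$. We show that with probability at least $1-e^{-x}$,
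$$W^\circ(0;\Delta,c)\le(1+\zeta)x+C_\eta d\quad\text{for all }\Delta\text{ and all }\Gamma\succeq I.\tag{8.12}$$
Put $F=\sum f_i$ and $\Lambda=\sum\varphi_c(\delta_i)$. For $l\ge0$ let $L=2^l(x+d)$. The $l$th slice consists of the parameters with $L/2<\Lambda\le L$, or with $\Lambda\le L$ if $l=0$. By (2.2), on this slice
$$\sum a_i^2\le\sum a_ib_i\le C_\eta L,\qquad|EF|\le C_\eta L.$$

Let $z_i=(v_i,a_ib_i)$ if $c\le1$, and $z_i=(v_i,a_i)$ if $c>1$. Lemma 4 applies to $z_i/(2A)$, because $\xi^Tz_i$ is a semialgebraic function of bounded complexity of $\delta_i^2$ and one linear form in $V$. Split the slice into $(C_\eta/\epsilon)^{Cd}$ cells on which $z$ varies by at most $\epsilon\sqrt L$, and $EF$ and $\Lambda$ by at most $\epsilon L$. Fix a representative in each cell.

If $c\le1$, the process $F-EF$ has sub-Gaussian increments of order $|z-z'|$, since $\psi_c$ is a contraction. If $c>1$, then $a_ib_i=a_i^2$. Replacing this term by its value at the representative changes $F-EF$ by at most $C_\eta\epsilon L$, and afterwards the same increment bound holds.

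Put $y=x+l+2+\log(\text{number of cells})$, so that $y\le CL\log(C_\eta/\epsilon)$. We apply Dudley's inequality (Vershynin 2018, Theorem 8.1.6) with the entropy bound of Lemma 4. Except with probability $e^{-y}$, the oscillation of $F+(1-\zeta/2)\Lambda$ on a given cell is at most
$$C_\eta\,\epsilon L\sqrt{\log(C_\eta/\epsilon)}\le\zeta L/8,$$
provided $\epsilon$ is small in terms of $\eta$. By (8.11), the value at the representative exceeds $y$ with probability at most $e^{-y}$.

Summing over cells and slices, with probability at least $1-e^{-x}$ we have everywhere
$$F+(1-\zeta/2)\Lambda\le x+l+C_\eta d+\zeta L/8 .$$
Since $l\le C_\eta+\zeta L/8$ and $L\le2\Lambda+x+d$, this proves (8.12).

*Step 3: conclusion.* Apply (8.12) at every $c_j$ with $x=t+1+2\log(j+2)$, and intersect with the event of Lemma 3. As in Theorem 2, we obtain (8.10) and $M^\circ(\hat B^\circ)\le M^\circ(0)\le m_1+\frac32m_2$.

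In the two opposite comparisons of $0$ and $\hat B^\circ$, the arguments of $\psi_c$ in row $i$ add up to $a_i(\delta_i-b_i)/2\ge0$. So the $\psi_c$ terms have a nonnegative sum. Adding the two instances of (5.1) and restoring the original carriers gives
$$(1-\zeta)\sum_i\varphi_{c_j}\big(|\Gamma^{-1/2}(\hat B^\circ)^Tx_i|\big)\le(1+\zeta)t+C_\eta d+3\log(j+2)+2c_jm .$$
Here $3\log(j+2)\le C_\eta\log\log n+\zeta c_j$. Every $c\ge1/n$ has some $c_j\in[c,(1+\zeta)c]$, and for $c<1/n$ the sum is at most 1. Using $m\ge1$, $\zeta=\eta/5$, (8.10) and (2.3), we obtain the first assertion. The second follows from Theorem 1(a). □

**Proof of Proposition 1.** (a) Put $c=t/m$ and $\varrho(\delta)=\min(\delta^2,c\delta,c)$. By (2.2), $\Delta\in K(m,t)$ implies $\sum\varrho(\delta_i)\le Ct$. Conversely, suppose $\sum\varrho(\delta_i)\le t$. Then the rows with $\delta_i\le c$ have $\sum\delta_i^2\le t$, and the others have $\sum\min(\delta_i,1)\le m$. So $\Delta\in K(m,t)$, again by (2.2).

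Let $|\Delta|=\sigma$, with $\sigma\to0$ and $n\sigma^\alpha/t\to\infty$. The tail assumption gives
$$\sum_i\varrho(\delta_i)\asymp n\int_0^1\varrho'(\delta)\min\big(1,(\sigma/\delta)^\alpha\big)\,d\delta\asymp c\,n\sigma^\alpha\,g\Big(\frac1{\max(c,\sigma)}\Big),$$
where $g(z)$ equals $1$, $\log z$ or $z^{\alpha-1}$ in the three cases.

Put $\sigma_*=(m/(n\,g(N)))^{1/\alpha}$, which satisfies both conditions on $\sigma$. At $\sigma_*$ the right side is of order $t$. At $\lambda\sigma_*$ it is eventually an arbitrarily large or small multiple of $t$, if the constant $\lambda$ is large or small enough. Since $K$ is star-shaped, $\omega(m,t)\asymp\sigma_*$. This order does not change when $m$ and $t$ are multiplied by constants. Theorems 1(a) and 5 now give (a).

(b) Work on the event of Lemma 3. We may assume that $m$ is even. Take unit vectors $x_0\in\mathbb R^p$ and $v\in\mathbb R^q$, and let $\Delta=\sigma x_0v^T$, where $\sigma$ is a small constant times $(m/n)^{1/\alpha}$. As $\alpha<2$, the sum of all but the $m/2$ largest $\delta_i(\Delta)^2$ is less than $\theta m/2$.

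Remove any $m$ rows. Among the rest let $H_0$ be an optimal $h$-subset, with LS fit $B_0$ and $E_0=E_{H_0}\succeq\theta nI$. The distances $d_i^2(B_0,E_0)$, $i\in H_0$, add up to $q$. Choose $J\subset H_0$ of size $m$ containing the $m/2$ largest of them and the $m/2$ largest $\delta_i$ in $H_0$. Then
$$\sum_{i\in H_0\setminus J}d_i^2(B_1,E_0)<q\tag{8.13}$$
holds for $B_1=B_0$. It also holds for $B_1=B_0\pm\Delta$, with the sign that makes the cross term nonpositive. Indeed, dropping $J$ gains at least $m/(2n)$, and the shift costs less than that. One of these two choices has $|B_1^Tx_0|\ge\sigma/2$.

For that choice, insert $m$ copies of $(Lx_0,LB_1^Tx_0)$. Together with $H_0\setminus J$ they form an $h$-subset $H_1$. By (8.13), $\operatorname{tr}(E_0^{-1}E_{H_1})<q$, and hence $\det E_{H_1}<\det E_0$. So every optimal subset contains an inserted point.

Now let $L\to\infty$. The LS fit to any subset containing an inserted point has bounded residuals on that subset, by comparison with $B_1$. The normal equations then show that its residual at the inserted point is $O(1/L)$. Its fitted value at $x_0$ thus tends to $B_1^Tx_0$.

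This applies to the MLTS. Since $E_{\hat H}\succeq\theta nI$, the inserted points have residual distances tending to zero and survive the reweighting. So it applies to the reweighted MLTS too. For large $L$ both errors exceed $\sigma/3$. □
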